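# Exact Bayes Error of Classification With Randomly Compressed Log-Concave Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Random projection (RP) ensembles train a flexible classifier on a $d$-dimensional compression of $p$ features and use the model evidence to choose $d$. We determine the best accuracy available after such a compression. We assume two equally likely log-concave classes with well-conditioned covariances, common mean squared norm $p$, and means of squared length at most $p^{1-\varepsilon}$. For a Gaussian RP with $d\le p^{1-\varepsilon}$, we prove that the Bayes error is $\Phi(-\sqrt V/2)+o_P(1)$ as $p\to\infty$. Here $V=\sum_{j\le1/\varepsilon}(d/p)^j\|\Delta_j\|^2/j!$, and $\Delta_j$ is the difference between the $j$th cumulant tensors of the classes. The features may be dependent, and the compressed classes need not be close to Gaussian. It follows that classes whose moments agree below order $\ell$ cannot be told apart when $d=o(p^{1-1/\ell})$, and this threshold is sharp for every $\ell\ge3$. The same quantity $V$ determines the large-sample evidence of a wide variational Bayes neural network. The main step, valid for $(\log p)^4\le d=o(p)$, compares an RP with an observation of all features in Gaussian noise at signal-to-noise ratio $d/p$.

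***Index Terms*—** Bayes error, cumulants, log-concave distributions, model averaging, random compression, variational inference.

## I. Introduction

Liu, Bhattacharya, and Maiti [1] propose to compress a high-dimensional input with several RPs, fit a Bayesian neural network (BNN) to each compression, and weight the fits by their evidence lower bounds (ELBOs). They read the dimension favored by these weights as the intrinsic dimension of the prediction problem.

Their consistency theorem assumes that the relevant directions lie almost in the row space of the RP, so that compression loses essentially nothing. A random row space, however, retains only a fraction $d/p$ of the squared length of a fixed direction. Two questions therefore remain. How much predictive information survives a random compression? At which projected dimension does the evidence begin to rise?

We answer both for well-conditioned log-concave classes of equal mean squared norm. A difference between the classes at cumulant order $j$ survives compression with weight $(d/p)^j/j!$, and the contributions of different orders add. The evidence rises where their sum becomes of order one. This location can move down as the number of relevant variables goes up.

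### A. Related Work

Model averaging over RPs was developed in [2], [3], and voting over RPs in [4], [5]. Guarantees for compressed classifiers include separation conditions for convex classes [6] and risk bounds under margin or spectral conditions [7]. They do not give the optimal error of an unrestricted classifier for general non-Gaussian classes.

Low-dimensional random marginals are approximately Gaussian [8]. For isotropic log-concave laws this holds in total variation when $d\le cp^{a}$, for a small universal $a>0$ [9], [10]. See [11] for entropy bounds, [12] for the optimal Kolmogorov rate when $d=1$, and [13] for approximate independence. We compare two laws directly. This lets us treat dimensions at which both compressed laws are far from Gaussian.

The replacement of random linear measurements by a Gaussian channel is known as the decoupling principle [14]. It was proved for independent coordinates, at the level of information per coordinate, in [15], [16]. Our interpolation is in the spirit of those proofs, and Lemma 2 refines the two-copy computation of [11]. We allow dependent coordinates and control the information about one label to additive accuracy $o(1)$.

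Low signal-to-noise expansions in moment differences appear in [17]. Our analysis of the Gaussian channel uses stochastic localization [18], the trace potential of [19], and the filtering viewpoint of [20]. We rely on the recently proved Kannan–Lovász–Simonovits (KLS) inequality [21], [22] and on the slicing theorem [23].

### B. Our Contributions

Under conditions (C1)–(C3) below, we first obtain the limiting Bayes error and log-loss after a Gaussian RP with $d\le p^{1-\varepsilon}$ (Theorem 1). Second, we prove the comparison with Gaussian noise (Theorem 2) and find the likelihood ratio in that noise (Theorem 3). Third, we derive the hierarchy of critical dimensions $p^{1-1/\ell}$ and identify what the large-sample ELBO measures (Section V). All proofs not given in the text are in the supplement.

## II. Classification With Compressed Feature Space

### A. Classification Model

Let $Y$ be uniform on $\{0,1\}$, and let $X\in\mathbb R^p$ have law $\mu_y$ given $Y=y$. For an observation $O$, put $w=P(Y=1\mid O)$ and define

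$$
R_c=E\min\{c(1-w),(1-c)w\},\qquad H=E\,h(w),
$$

where $c\in(0,1)$ and $h(w)=-w\log w-(1-w)\log(1-w)$. Thus $R_c$ is the optimal risk with misclassification costs $c$ and $1-c$. The Bayes error is $R=2R_{1/2}$, and $H$ is the optimal expected log-loss. Direct integration gives the classical identity [24]

$$
H=\int_0^1\frac{R_c}{c(1-c)}\,dc. \tag{1}
$$

### B. Compression With RPs

Let $A$ be a $d\times p$ matrix of independent $N(0,1)$ entries, independent of the data, and put $t=d/p$. We write $R_c(A)$, $R(A)$, and $H(A)$ for the above quantities when $O=AX$ and $A$ is held fixed. They depend only on the row space of $A$, so orthonormalizing the rows does not change them.

We write $R_c^G(s)$ and $H^G(s)$ for the same quantities when $O=\sqrt s\,X+Z$, with $Z\sim N(0,I_p)$ independent of $(X,Y)$.

## III. VB Model Averaging for Pooling RPs

Following [1], model the logit of $Y$ given $z=AX$ by a network with $k$ sigmoid nodes,

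$$
\eta_\theta(z)=\beta_0+\sum_{j=1}^k\beta_j\psi(\gamma_{j0}+\gamma_j^\top z).
$$

Give $\theta$ a standard Gaussian prior $\pi$. Let $L_A(\theta)$ be the conditional likelihood of $n$ independent labels given their compressed inputs. The optimal variational Bayes (VB) objective is

$$
\mathcal L_{n,k}(A)=\sup_q\{E_q\log L_A(\theta)-\mathrm{KL}(q\|\pi)\},
$$

where $q$ ranges over Gaussian laws with diagonal covariance. Under a uniform prior on a finite pool of RPs, the model weights are proportional to $\exp\mathcal L_{n,k}(A)$.

## IV. Theoretical Results

Fix $K\ge1$ and $\varepsilon\in(0,1)$. The class laws may vary with $p$. We impose the following for $y=0,1$.

**(C1):** $\mu_y$ is log-concave, and its covariance has eigenvalues in $[1/K,K]$.

**(C2):** $E(|X|^2\mid Y=y)=p$.

**(C3):** $|E(X\mid Y=y)|^2\le p^{1-\varepsilon}$.

Condition (C1) includes uniform laws on well-conditioned convex bodies. Condition (C2) fixes the scale and prevents classification by the norm alone. Some such condition is needed: an RP separates $N(0,I)$ from $N(0,(1+\delta)I)$ once $d\delta^2\to\infty$, earlier than the formula below would predict. Condition (C3) excludes means comparable in length to $X$.

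Let $\kappa_j(\mu)$ be the $j$th derivative at zero of the log-Laplace transform of $\mu$. Write $\|\cdot\|$ for the Frobenius norm, and set

$$
\Delta_j=\kappa_j(\mu_1)-\kappa_j(\mu_0),\qquad J=\lfloor1/\varepsilon\rfloor,\qquad
V(s)=\sum_{j=1}^{J}\frac{s^j}{j!}\|\Delta_j\|^2 .
$$

Let $\Phi$ be the standard normal distribution function. For $\xi\sim N(0,1)$, put

$$
\mathcal H(v)=E\log\big(1+e^{-v/2-\sqrt v\,\xi}\big).
$$

This is the optimal log-loss for the two classes $N(\pm\sqrt v/2,1)$. It decreases from $\log2$ to $0$.

**Theorem 1.** *Uniformly over pairs satisfying (C1)–(C3) and over $1\le d\le p^{1-\varepsilon}$, as $p\to\infty$,*

$$
E\Big|R(A)-\Phi\Big(-\tfrac12\sqrt{V(d/p)}\Big)\Big|\to0,\qquad
E\big|H(A)-\mathcal H(V(d/p))\big|\to0 .
$$

The theorem follows from two further results. The first places an RP between two Gaussian-noise observations with almost the same signal-to-noise ratio.

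**Theorem 2.** *Suppose (C1)–(C3) hold and $(\log p)^4\le d=o(p)$. For all fixed $\alpha,c\in(0,1)$,*

$$
\text{(a)}\quad E\big[R_c(A)-R_c^G((1-\alpha)t)\big]_+\to0,
$$

$$
\text{(b)}\quad E\,H(A)\ge H^G((1+\alpha)t)-o(1).
$$

**Theorem 3.** *Suppose (C1) holds, $s\le2p^{-\varepsilon}$, and $V(s)\to v<\infty$. The log-likelihood ratio of class $1$ to class $0$ based on $\sqrt s\,X+Z$ converges in law to $N(v/2,v)$ under class $1$, and to $N(-v/2,v)$ under class $0$.*

Part (b) of Theorem 2 is the main difficulty, because the projection is noiseless. We exchange its rows, one at a time, for small increments of a Gaussian observation. Each exchange changes the information about $Y$ in the unfavorable direction by only $o(1/d)$ on average.

## V. Optimal Dimensionality and Prediction

### A. A Hierarchy of Critical Dimensions

**Corollary 1.** *Fix $\ell\ge3$. Suppose (C1)–(C3) hold with $\varepsilon\le1/\ell$, and the classes have the same moments of all orders below $\ell$. If $d=o(p^{1-1/\ell})$, then $R(A)\to1/2$ in probability. Conversely, there are isotropic pairs with these properties for which $R(A)\to0$ in probability whenever $d/p^{1-1/\ell}\to\infty$.*

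*Proof.* We have $\Delta_j=0$ for $j<\ell$, and Lemma 1 gives $\|\Delta_j\|^2\le C_jp$ for $j\ge2$. Hence $V(t)\le Ct^\ell p$, which proves the first claim.

For the converse, let $f$ be a smooth positive density on $\mathbb R$ with mean zero, variance one, and $(\log f)''<0$. Let $b$ be smooth and compactly supported, with $\int b=1$. For small $\delta>0$, the density $\tilde f=f+\delta b^{(\ell)}$ is log-concave. Its moments below order $\ell$ equal those of $f$, and its $\ell$th cumulant differs by some $\gamma\ne0$. Take

$$
\mu_0=f^{\otimes p},\qquad \mu_1=\tilde f^{\otimes a}\otimes f^{\otimes(p-a)},
$$

so that exactly $a$ variables are relevant. Cumulant tensors of product laws are diagonal. For $\varepsilon<1/\ell$ and $d\le p^{1-\varepsilon}$, this gives

$$
V(d/p)=(1+o(1))\,\frac{\gamma^2}{\ell!}\,a\Big(\frac dp\Big)^{\ell}. \tag{2}
$$

Set $a=p$ and apply Theorem 1, discarding rows of $A$ if $d>p^{1-\varepsilon}$. ∎

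If $f$ is skewed and $d\gg p^{2/3}$, Theorem 1 also shows that both compressed classes are asymptotically singular to their Gaussian approximation. Nevertheless, they remain indistinguishable from each other until $d$ reaches order $p^{1-1/\ell}$.

### B. What the Model Weights Measure

**Proposition 1.** *Fix $p$ and $A$. For every $n$ and $k$, $E\,\mathcal L_{n,k}(A)\le-nH(A)$. For every $\delta>0$ and every sufficiently large fixed $k$, almost surely*

$$
\limsup_{n\to\infty}\big|n^{-1}\mathcal L_{n,k}(A)+H(A)\big|\le\delta .
$$

Let $n$, then $k$, then $p$ tend to infinity. Under the conditions of Theorem 1, the ELBO per observation is then $-\mathcal H(V(d/p))+o_P(1)$. It stays at its chance value $-\log2$ while $V(d/p)\to0$. It rises when $d$ is of order

$$
d_*=p\min_{j\le J}\|\Delta_j\|^{-2/j},
$$

provided this dimension lies in the range of the theorem.

In example (2), the transition occurs at $d\asymp p\,a^{-1/\ell}$ whenever $a\ge p^{\ell\varepsilon}$. More relevant variables thus require a *smaller* projected dimension. If $a$ is bounded, no $d\le p^{1-\varepsilon}$ improves asymptotically on chance. For these classes, the rise of the evidence does not estimate the number of relevant variables.

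### C. Prediction From Several RPs

Stack a pool of independent Gaussian RPs, with $D\le p^{1-\varepsilon}$ rows in total, into one matrix. Under (C1)–(C3), any classifier that sees the test input only through this pool has error at least $\Phi(-\frac12\sqrt{V(D/p)})-o_P(1)$. This holds for every training sample size and aggregation rule, including the weighted logit rule of [1].

## VI. Conclusion

For the classes considered here, one sum of cumulant differences determines the optimal accuracy after random compression and the large-sample evidence of a wide BNN. Our results concern Gaussian RPs, and they do not cover the three-point matrices used in the experiments of [1]. They also exclude nearly singular covariances and dimensions $d$ proportional to $p$. Proposition 1 concerns the globally optimal ELBO and gives no training sample size or running time.

## Supplement: Proofs

Constants $C,c>0$ depend only on $K$, $\varepsilon$, and any fixed order of cumulants or moments. We take $p$ large. For a symmetric tensor $T$, $T(u)$ denotes its contraction with $u$ in one index.

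### A. Preliminaries

We use four known facts.

**(F1)** For a log-concave law with covariance $\Sigma$ and locally Lipschitz $f$, $\operatorname{Var}f\le C\|\Sigma\|_{\rm op}E|\nabla f|^2$, with $C$ universal [21], [22].

**(F2)** An isotropic log-concave density on $\mathbb R^m$ is bounded by $C^m$, with $C$ universal [23].

**(F3)** Call a law on an affine subspace $s$-strongly log-concave if its density is $e^{-s|x|^2/2}$ times a log-concave function. Such a law satisfies $\operatorname{Var}f\le s^{-1}E|\nabla f|^2$. For $1$-Lipschitz $f$, it also satisfies $P(|f-Ef|>u)\le2e^{-su^2/2}$ [25].

**(F4)** Under (C1)–(C2), $E\big||X|^2-p\big|^b\le C_bp^{b/2}$ for every $b\ge2$. The case $b=2$ follows from (F1). The others follow from the comparison of moments of polynomials under log-concave laws [26].

Cumulant bounds of the next kind are central to [21]. We derive the form we need from (F1).

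**Lemma 1.** *If $\nu$ is log-concave on $\mathbb R^p$ with covariance at most $2KI$, then for $j\ge2$,*

$$
\|\kappa_j(\nu)(u)\|\le C_j|u|,\qquad \|\kappa_j(\nu)\|^2\le C_j^2p .
$$

*Proof.* Let $X\sim\nu$, with log-Laplace transform $\Lambda$. For a symmetric tensor $B$ of order $j-1$, define the Appell polynomial

$$
Q(x)=\langle B,\nabla_\xi^{j-1}\rangle\,e^{\langle\xi,x\rangle-\Lambda(\xi)}\big|_{\xi=0}.
$$

Differentiating under the expectation gives $E\nabla^iQ(X)=0$ for $0\le i<j-1$. It also gives $\nabla^{j-1}Q=(j-1)!B$ and

$$
\operatorname{Cov}(\langle u,X\rangle,Q(X))=\langle\kappa_j(u),B\rangle .
$$

Applying (F1) successively to $Q$ and its derivatives yields $EQ^2\le C_j\|B\|^2$. Cauchy–Schwarz proves the first bound. Summing over an orthonormal basis proves the second. ∎

### B. Proof of Theorem 3

Let $U_r=rX+B_r$, with $B$ an independent Brownian motion. Observing $U_s$ is equivalent to observing $\sqrt s\,X+Z$. Define

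$$
\Lambda_y(u,r)=\log\int e^{\langle u,x\rangle-r|x|^2/2}\mu_y(dx),\qquad
\kappa_j^y=\nabla^j\Lambda_y(U_r,r).
$$

These are the cumulants of the log-concave posterior of $X$ in class $y$. The log-likelihood ratio at time $r$ is $\lambda_r=(\Lambda_1-\Lambda_0)(U_r,r)$. Put $D_j=\kappa_j^1-\kappa_j^0$.

Write $P_y$ for the law under class $y$. Under $P_1$, $dU=\kappa_1^1dr+dW$ for a Brownian motion $W$ [27]. Since $\partial_r\Lambda_y=-\frac12(\operatorname{tr}\nabla^2\Lambda_y+|\nabla\Lambda_y|^2)$, Itô's formula gives

$$
d\lambda=\langle D_1,dW\rangle+\tfrac12|D_1|^2dr, \tag{3}
$$

$$
d\kappa_j^y=\kappa_{j+1}^y(dW)+\Big[\kappa_{j+1}^y(\kappa_1^1-\kappa_1^y)
-\frac12\sum_{i=1}^{j-1}\binom ji\operatorname{Sym}(\kappa_{i+1}^y\circ\kappa_{j-i+1}^y)\Big]dr. \tag{4}
$$

Here $\circ$ contracts one index of each tensor, and $\operatorname{Sym}$ averages over permutations of indices. Let $\zeta_y$ be the first time that $\|\kappa_2^y\|_{\rm op}=2K$.

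*Step 1: The posterior covariance of the true class stays bounded.* Put $m=\lceil2\log p\rceil$ and $\Psi=\operatorname{tr}[(\kappa_2^1)^m]$. By (4), $d\kappa_2^1=\kappa_3^1(dW)-(\kappa_2^1)^2dr$. Let $(x_a,e_a)$ be the eigenpairs of $\kappa_2^1$. Before $\zeta_1$, the drift of $\Psi$ is at most

$$
\frac m2\sum_{l=0}^{m-2}\sum_{a,b,i}x_a^lx_b^{m-2-l}\kappa_3^1(e_a,e_b,e_i)^2
\le\frac{m^2}2\sum_ax_a^{m-2}\|\kappa_3^1(e_a)\|^2\le Cm^2(\Psi+p).
$$

The two inequalities use the weighted arithmetic–geometric mean inequality and Lemma 1. Gronwall's and Markov's inequalities now give

$$
P_1(\zeta_1\le s)\le 2p\,2^{-m}e^{Cm^2s}\to0 .
$$

By symmetry, $P_0(\zeta_0\le s)\to0$.

*Step 2: The cumulant differences follow a linear system.* Work under $P_1$ and stop at $\zeta=\zeta_0\wedge\zeta_1\wedge s$. For tensors $T,T'$,

$$
\|T\circ T'\|\le\|T\|\sup_{|u|=1}\|T'(u)\| .
$$

By (4) and Lemma 1, the drift of $D_j$ therefore has norm at most $C\sum_{i\le j}\|D_i\|$.

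Rescale time as $r=s\rho$, and put $N_j(\rho)=s^j\|D_j(s\rho)\|^2$. For $j\le J$ and $\rho\le\zeta/s$,

$$
dN_j=N_{j+1}\,d\rho+O\Big(s\sum_{i\le j}N_i\Big)d\rho+dM_j,
$$

where $M_j$ is a local martingale with $d\langle M_j\rangle\le Cs^{j+1}N_j\,d\rho$. The last bound is Lemma 1 applied to $D_{j+1}$. That lemma also gives $N_{J+1}\le Cs^{J+1}p\to0$, because $(J+1)\varepsilon>1$.

The initial values are bounded, since $V(s)$ is bounded. By Gronwall's inequality, the stopped processes $N_1,\dots,N_J$ have bounded expectations. The error drifts and the martingales $M_j$ consequently tend to zero uniformly in $L^1$. Integrating successively from $j=J$ down to $j=1$ gives

$$
\sup_{\rho\le\zeta/s}\Big|N_1(\rho)-\sum_{j=1}^Js^j\|\Delta_j\|^2\frac{\rho^{j-1}}{(j-1)!}\Big|\to0
\quad\text{in }L^1. \tag{5}
$$

*Step 3: Removing the stopping time.* By (3) and (5), $\lambda_\zeta$ is tight under $P_1$. For every $M>0$, a change of measure at time $\zeta$ gives

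$$
P_1(\zeta_0\le\zeta_1\wedge s)\le P_1(\lambda_\zeta>M)+e^MP_0(\zeta_0\le s).
$$

With Step 1, this shows $P_1(\zeta=s)\to1$. Integrating (5) then yields $\int_0^s|D_1|^2dr\to v$ in probability. The martingale central limit theorem and (3) give $\lambda_s\Rightarrow N(v/2,v)$. The statement under class $0$ follows by symmetry. ∎

### C. Proof of Theorem 2(a)

We add a little noise to the RP and then simulate the Gaussian observation from it. Let $Z'\sim N(0,I_d)$ be independent, and put

$$
\tilde X=(X,\sqrt{\alpha p}),\qquad \tilde A=(A,Z'),\qquad O=\tilde A\tilde X=AX+\sqrt{\alpha p}\,Z'.
$$

Let $\tilde R_c(A)$ be the optimal risk based on $O$, given $A$. Then $R_c(A)\le\tilde R_c(A)$.

Set $s=(1-\alpha)t$ and $\varrho^2=(1+\alpha)p$. Draw $T\sim N(\sqrt s\,\varrho,1)$ independently. By (F4), $|\tilde X|^2=\varrho^2+O_P(\sqrt p)$. Also $|O|/|\tilde X|$ has a $\chi_d$ law, whereas $s\varrho^2=(1-\alpha^2)d$. Thus $|O|\ge\varrho|T|$ with probability tending to one. On that event, choose a unit vector $\xi$, depending only on $(O,T)$, with $\langle\xi,O\rangle=\varrho T$. Otherwise take a fixed unit vector.

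Condition on $(X,Y)$ and let $e=\tilde X/|\tilde X|$. The restriction of $\tilde A$ to $e^\perp$ is independent of $(O,T)$. Hence, on the above event,

$$
\tilde A^\top\xi=\frac{\varrho T}{|\tilde X|}\,e+Z_\perp,
$$

where $Z_\perp$ is standard Gaussian on $e^\perp$ and independent of $(O,T)$. The coefficient $\varrho T/|\tilde X|$ is normal, with mean $\sqrt s\,|\tilde X|+O_P(\sqrt s)$ and variance $1+O_P(p^{-1/2})$.

Keep the first $p$ coordinates. It follows that the laws of $(Y,A^\top\xi)$ and $(Y,\sqrt s\,X+Z)$ are within $o(1)$ in total variation. Therefore

$$
E\tilde R_c(A)\le R_c^G(s)+o(1).
$$

It remains to show concentration over $A$. A $[0,1]$-valued test, averaged over the noise in $O$, is a $(\alpha p)^{-1/2}$-Lipschitz function of $AX$. In either class,

$$
E|(A-A')X|\le(K+p^{1-\varepsilon})^{1/2}\|A-A'\|.
$$

Taking the infimum over tests preserves the resulting Lipschitz bound in $A$. The Gaussian Poincaré inequality gives

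$$
\operatorname{Var}\tilde R_c(A)\le\frac{K+p^{1-\varepsilon}}{\alpha p}\to0 ,
$$

which proves (a). ∎

### D. Proof of Theorem 2(b)

We begin with a bound for a single random measurement.

**Lemma 2.** *Let $W$ be centered and $s$-strongly log-concave on a subspace of $\mathbb R^p$. Let $\Sigma$ be its covariance, put $\tau=\operatorname{tr}\Sigma$, and assume $s\tau\ge(\log p)^3$. Let $f_g$ be the density of $\langle g,W\rangle$ for fixed $g$. For $g\sim N(0,I_p)$,*

$$
E\,\mathrm{KL}(f_g\|N(0,\tau))\le C\,\frac{\|\Sigma\|^2+\operatorname{Var}|W|^2}{\tau^2}+p^{-2}.
$$

*Proof.* Rescale so that $\tau=1$ and $s\ge(\log p)^3$. Let $\phi$ be the standard normal density and $T=\log p$. Call a quantity negligible if it is smaller than every fixed negative power of $p$. From $\log x\le x-1$,

$$
\mathrm{KL}(f_g\|\phi)\le\int_{|z|\le T}\frac{f_g^2}{\phi}-1
+\int_{|z|>T}f_g(z)\big(2+z^2/2+\log^+\|f_g\|_\infty\big)dz. \tag{6}
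$$

By (F3) and the Gaussian tail bound, $P(|\langle g,W\rangle|>T)$ is negligible. By (F2), $\|f_g\|_\infty\le C\sqrt p/|\langle g,e\rangle|$, where $e$ is a leading unit eigenvector of $\Sigma$. Cauchy–Schwarz shows that the last integral in (6) has negligible expectation.

Let $W'$ be an independent copy of $W$, and put

$$
a=|W|^2,\qquad b=|W'|^2,\qquad \rho=\langle W,W'\rangle .
$$

Let $\phi_{W,W'}$ be the density of $(\langle g,W\rangle,\langle g,W'\rangle)$ given $W,W'$. Then

$$
E\int_{|z|\le T}\frac{f_g^2}{\phi}\le E\int_{|z|\le T}\frac{\phi_{W,W'}(z,z)}{\phi(z)}\,dz. \tag{7}
$$

To justify evaluation on the diagonal, first add independent Gaussian noise to both projections and then let its variance vanish. Fatou's lemma applies on the left, and the bounds below give dominated convergence on the right.

Call the pair good if $|a-1|,|b-1|,|\rho|\le1/4$. For a good pair, the integral on the right of (7), extended to $\mathbb R$, equals

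$$
\big[(1-\rho)^2-(1-a)(1-b)\big]^{-1/2}\le1+\rho+C\{\rho^2+(a-1)^2+(b-1)^2\}. \tag{8}
$$

For any pair, the truncated integral is at most $e^{T^2/2}/|W-W'|$.

By (F3), a pair is bad with probability at most $Ce^{-cs}$. Since $\|\Sigma\|_{\rm op}\le1/s$ and $\operatorname{tr}\Sigma=1$, the third largest eigenvalue of $\Sigma$ is at least $1/(2p)$. Applying (F2) to the corresponding three-dimensional marginal of $W-W'$ gives $E|W-W'|^{-2}\le Cp$. By Cauchy–Schwarz, bad pairs contribute a negligible amount to (7).

Finally, $E\rho=0$, so the expectation of $\rho$ on good pairs is negligible. Also $E\rho^2=\|\Sigma\|^2$ and $E(a-1)^2=\operatorname{Var}|W|^2$. Substituting (8) into (6) and (7) proves the lemma. ∎

*The interpolation.* Let $g_1,\dots,g_d$ be the rows of $A$. Let $\mathcal F_{i,s}$ be generated by $(g_l,\langle g_l,X\rangle)_{l\le i}$ and $(U_r)_{r\le s}$. Write $w_y=P(Y=y\mid\mathcal F_{i,s})$.

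Given $\mathcal F_{i,s}$ and $Y=y$, the law of $X$ is $s$-strongly log-concave on an affine subspace. Denote its mean and covariance by $m_y$ and $\Sigma_y$. If $w_y=0$, give these the values of the other class. Set

$$
\tau_y=\operatorname{tr}\Sigma_y,\qquad q_y=\tau_y+|m_y|^2,\qquad
G=w_0w_1|m_1-m_0|^2,\qquad H(i,s)=E\,h(w_1).
$$

Thus $H(d,0)=EH(A)$ and $H(0,s)=H^G(s)$.

For fixed $i$, the filtering equations [27] give two facts. First, $dw_1=w_0w_1\langle m_1-m_0,d\bar W\rangle$ for an innovation Brownian motion $\bar W$, so

$$
h(w_1)+\frac12\int_0^sG\,dr\quad\text{is a martingale in }s. \tag{9}
$$

Second, in the filtration enlarged by $Y$, $m_Y$ is a martingale with $dm_Y=\Sigma_Y\,dW$. Hence

$$
\int_0^SE\|\Sigma_Y\|^2ds\le E|m_Y(i,S)|^2. \tag{10}
$$

The next two lemmas show that these observations reveal little about $X$ itself.

**Lemma 3.** *If $i\le d$ and $S+t\le1$, then $E|m_Y(i,S)|^2\le p^{1-\varepsilon}+Cp\sqrt{S+t}$.*

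*Proof.* Condition throughout on $Y=y$, and let $v_0\le p$ be the trace of the covariance of $\mu_y$.

We first use an argument of [28]. Let $F=E(X_l\mid\sqrt r\,X+Z)$. Gaussian integration by parts, (F1), and Bessel's inequality give

$$
\operatorname{Var}E(F\mid X)\le Cr\,E|E(FZ\mid X)|^2\le Cr\operatorname{Var}F .
$$

Since $\operatorname{Var}F=\operatorname{Cov}(E(F\mid X),X_l)$, it follows that $\operatorname{Var}F\le Cr$. The minimum mean squared error for $X$ at signal-to-noise ratio $r$ is therefore at least $v_0-Crp$.

Let $U'=\sqrt a\,X+Z''$, with fresh Gaussian noise and $0<a\le1$. The identity between mutual information and mean squared error [29], and the Gaussian capacity bound, give

$$
\frac a2(v_0-Cap)\le I(X;U')=I(\mathcal F_{i,S};U')+I(X;U'\mid\mathcal F_{i,S})
\le I(\mathcal F_{i,S};U')+\frac a2E\tau_y. \tag{11}
$$

Let $\xi_1,\dots,\xi_p$ be the coordinates of $X$ in a uniformly random orthonormal basis whose first $i$ vectors span $g_1,\dots,g_i$. Write $\mathsf h$ for differential entropy, conditional on that basis. The terms $\mathsf h(\xi_l\mid\xi_{<l},U_S,U')$ are nonincreasing in $l$, by exchangeability and because conditioning reduces entropy. Therefore

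$$
\mathsf h(\xi_{\le i}\mid U_S,U')\ge\frac ip\,\mathsf h(X\mid U_S,U')\ge-Ci .
$$

The last step uses $\mathsf h(X)\ge-Cp$, from (F2), and $I(X;U_S,U')\le p$. Also $\mathsf h(\xi_{\le i}\mid U_S)\le Ci$ by (C1). The chain rule now gives

$$
I(\mathcal F_{i,S};U')\le I(U_S;X)+Ci\le Sp/2+Cd .
$$

Take $a=\sqrt{S+t}$ in (11). This yields $v_0-E\tau_y\le Cp\sqrt{S+t}$. The left side equals $E|m_y|^2-|EX|^2$, so (C3) completes the proof. ∎

Call class $y$ *regular* at $(i,s)$ if $\tau_y\ge c_0p$ and $|q_y-p|\le p^{3/4}$.

**Lemma 4.** *For a sufficiently small constant $c_0\in(0,1/2)$, the true class $Y$ is irregular with probability at most $Cp^{-5}$, uniformly over $i\le p/2$ and $0<s\le1$.*

*Proof.* Jensen's inequality and (F4), with $b=20$, handle the condition on $q_Y$. They also give $P(|X|>2\sqrt p)\le Cp^{-5}$. By conditional Markov's inequality,

$$
P(\tau_Y<c_0p)\le2P(|X-m_Y|^2\le2c_0p).
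$$

Fix the class and the rows. Then $m_Y$ is a function of $v=U_s/\sqrt s$ and the projection of $X$ onto the row space. On $|x|\le2\sqrt p$, (F2) bounds the joint density of $(X,v)$ by $C^p$ times the $N(0,2I)$ density of $v$.

For fixed $v$, apply Fubini's theorem over the row space and its orthogonal complement. The set where $|x|\le2\sqrt p$ and $|x-m_Y|^2\le2c_0p$ has volume at most

$$
\operatorname{vol}B_i(2\sqrt p)\;\operatorname{vol}B_{p-i}(\sqrt{2c_0p})\le C^pc_0^{p/4},
$$

where $B_m(r)$ is the $m$-dimensional ball of radius $r$. For small $c_0$, the corresponding probability is at most $e^{-p}$. ∎

We will also use $h(w_1)\le2\sqrt{\min(w_0,w_1)}$. Suppose that, on an observable event $\mathcal E$, at least one class has a given observable property. This inequality and Cauchy–Schwarz imply

$$
E[h(w_1);\mathcal E]\le2\,P(\mathcal E\text{ occurs and the true class has the property})^{1/2}. \tag{12}
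$$

*The value of one row.* Fix $\alpha\in(0,1/4)$, put $b=\alpha t$, and let $b\le s\le1$. The difference $H(i,s)-H(i+1,s)$ is the conditional information about $Y$ in $\langle g,X\rangle$, given $\mathcal F_{i,s}$ and the new row $g$.

The event that some class is irregular contributes at most $Cp^{-2}$, by Lemma 4 and (12). Suppose both classes are regular, and put

$$
\bar m=\sum_yw_ym_y,\qquad\bar\tau=\sum_yw_y\tau_y,\qquad m_*=\max_y|m_y|^2 .
$$

Let $f_{y,g}$ be the posterior density of $\langle g,X\rangle$ in class $y$. Mutual information is at most the average divergence from any common reference law. Choose the reference $N(\langle g,\bar m\rangle,\bar\tau)$. After averaging over $g$, this bound equals

$$
\frac G{2\bar\tau}
+\frac12\sum_yw_y\Big(\frac{\tau_y}{\bar\tau}-1-\log\frac{\tau_y}{\bar\tau}\Big)
+\sum_yw_yE_g\mathrm{KL}\big(f_{y,g}\|N(\langle g,m_y\rangle,\tau_y)\big). \tag{13}
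$$

Since $x-1-\log x\le(x-1)^2/x$, the middle term is at most $Cp^{-2}\sum_yw_y(\tau_y-\bar\tau)^2$. Writing $\tau_y=q_y-|m_y|^2$ gives

$$
\sum_yw_y(\tau_y-\bar\tau)^2\le2E[(|X|^2-p)^2\mid\mathcal F_{i,s}]+8m_*G .
$$

Lemma 2 applies to the last term of (13), because $s\tau_y\ge\alpha c_0d\ge(\log p)^3$. Under the posterior in class $y$, (F3) gives

$$
\operatorname{Var}|X-m_y|^2\le2\operatorname{Var}|X|^2+8|m_y|^2/s .
$$

The total coefficient of $G$ in these bounds is $1/(2\bar\tau)+Cm_*/p^2$. Regularity gives $m_*\le2p$, so this coefficient is at most $C/p$. When $m_*<\alpha p$, we have $\bar\tau\ge(1-2\alpha)p$, and the coefficient is at most $\delta/2$, where

$$
\delta=(1+C_1\alpha)/p
$$

and $C_1$ does not depend on $\alpha$. Taking expectations and using (F4), we obtain

$$
\begin{aligned}
H(i,s)-H(i+1,s)\le{}&\frac\delta2EG+\frac CpE[G;m_*\ge\alpha p]\\
&+\frac C{p^2}\Big(E\|\Sigma_Y\|^2+\frac{E|m_Y|^2}{s}+p\Big).
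\end{aligned} \tag{14}
$$

*Summing over the rows.* Put $S=2b+d\delta$ and $M=\max_{i\le d}E|m_Y(i,S)|^2$. Lemma 3 gives $M=o(p)$.

For fixed $i$, let $T$ be the first time that $m_*\ge\alpha p$. Apply (9) at $T$, then (12), and then Doob's inequality for $m_Y$. This gives

$$
\int_0^SE[G;m_*\ge\alpha p]\,ds\le2E[h(w_1(T));T\le S]\le4\sqrt{\frac M{\alpha p}} . \tag{15}
$$

Fix a smooth probability density $\chi$ supported in $[0,1]$, and define

$$
\chi_i(s)=\frac1b\,\chi\Big(\frac{s-b-(d-i)\delta}{b}\Big),\qquad
F_i=\int H(i,s)\chi_i(s)\,ds .
$$

Each $\chi_i$ is supported in $[b,S]$ and bounded by $C/b$. Since $H(i,s)$ decreases in $s$,

$$
F_0\ge H^G(S),\qquad F_d\le EH(A).
$$

We have $\chi_i(s)=\chi_{i+1}(s-\delta)$, and (9) gives $\partial_sH(i,s)=-\frac12EG$. Taylor's formula in $L^1$ and integration by parts yield

$$
\int H(i,s)(\chi_i-\chi_{i+1})\,ds=-\frac\delta2\int EG\,\chi_{i+1}\,ds+O(\delta^2/b^2).
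$$

Add to this the integral of (14) against $\chi_{i+1}$. The left sides sum to $F_i-F_{i+1}$, and the two terms $\frac\delta2\int EG\,\chi_{i+1}$ cancel. By (10) and (15),

$$
F_i-F_{i+1}\le C\Big(\frac{\delta^2}{b^2}+\frac1{pb}\sqrt{\frac M{\alpha p}}+\frac M{p^2b}+\frac1p\Big).
$$

Sum over $0\le i<d$ and recall that $b=\alpha d/p$:

$$
H^G(S)-EH(A)\le C\Big(\frac1{\alpha^2d}+\frac1\alpha\sqrt{\frac M{\alpha p}}+\frac M{\alpha p}+\frac dp\Big)\to0 .
$$

Finally, $S=(1+(C_1+2)\alpha)t$, and $\alpha$ can be arbitrarily small. This proves (b). ∎

### E. Proof of Theorem 1

Consider any sequence of admissible pairs and dimensions. It suffices to treat subsequences along which $V(t)\to v\in[0,\infty]$. Let $r_c(v)$ be the optimal cost-$c$ risk for the classes $N(\pm\sqrt v/2,1)$, with $r_c(\infty)=\mathcal H(\infty)=0$. We claim that

$$
E[R_c(A)-r_c(v)]_+\to0\quad\text{for each }c,\qquad
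\liminf EH(A)\ge\mathcal H(v). \tag{16}
$$

Suppose first that $d\ge(\log p)^4$. We have

$$
V((1-\alpha)t)\ge(1-\alpha)^JV(t),\qquad V((1+\alpha)t)\le(1+\alpha)^JV(t).
$$

For finite $v$, Theorems 2 and 3 give (16) on letting $\alpha\downarrow0$. For $v=\infty$, apply Theorem 3 at a smaller signal-to-noise ratio where $V$ equals an arbitrarily large constant. Monotonicity of $R_c^G$ and Theorem 2(a) again give (16).

Now suppose $d<(\log p)^4$. By (C3) and Lemma 1, $V(\lceil(\log p)^4\rceil/p)\to0$, so $v=0$. The first part of (16) is then trivial. The second follows by adding rows to $A$, which cannot increase $H(A)$, and using the previous case.

Both $R_c(A)$ and $r_c(v)$ lie in $[0,\min(c,1-c)]$. By (1), (16), and dominated convergence,

$$
E\int_0^1\frac{|R_c(A)-r_c(v)|}{c(1-c)}\,dc
=2\int_0^1\frac{E[R_c(A)-r_c(v)]_+}{c(1-c)}\,dc-\{EH(A)-\mathcal H(v)\}\to0 .
$$

This proves $E|H(A)-\mathcal H(v)|\to0$. Both risks are $1$-Lipschitz in $c$, so the convergence also holds at $c=1/2$. Since $2r_{1/2}(v)=\Phi(-\sqrt v/2)$, the theorem follows. ∎

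### F. Proof of Proposition 1

The ELBO is at most $\log Q_n$, where $Q_n=\int L_A\,d\pi$. Given the compressed inputs, $Q_n$ is a probability mass function on the labels. Gibbs' inequality proves the bound in expectation.

The ratio of $Q_n$ to the true conditional likelihood has expectation at most one. Markov's inequality, the Borel–Cantelli lemma, and the law of large numbers therefore give $\limsup n^{-1}\mathcal L_{n,k}(A)\le-H(A)$ almost surely.

For the lower bound, truncating the true logit gives bounded functions whose expected log-loss tends to $H(A)$. Sigmoid networks are dense in $L^1$ of the law of $AX$ [30], and the log-loss is $1$-Lipschitz in the logit. Thus, for every sufficiently large $k$, some $\theta^*$ has expected log-loss at most $H(A)+\delta/2$.

By dominated convergence, $q=N(\theta^*,\sigma^2I)$ has average expected log-loss at most $H(A)+\delta$ for small $\sigma>0$. Its divergence from $\pi$ is finite and independent of $n$. The law of large numbers gives $\liminf n^{-1}\mathcal L_{n,k}(A)\ge-H(A)-\delta$. ∎
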